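\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\ev}[1]{[\![#1]\!]}
\newcommand{\M}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\tp}{^{\intercal}}

\title{Tensor rank over a fixed finite field is fixed-parameter tractable\\ above the second-largest side length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
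\maketitle

\subsection*{Abstract}
A canonical polyadic decomposition (CPD) writes a tensor as a sum of rank-1 tensors. If the tensor is concise, the number of summands is at least each of its side lengths. Yang's exact search over finite fields is fastest when the rank threshold is close to this lower bound, but its running time is exponential in the side lengths even when the two differ by one.

We remove this exponential dependence whenever two of the sides are close to the threshold. Given a concise $n_0\times n_1\times n_2$ tensor over $\F_q$ with $n_0\ge n_1\ge n_2$, our algorithm finds a CPD with at most $n_1+k$ summands or determines that there is none. It is deterministic, uses polynomial space, and runs in time $q^{O(q^2k^3)}$ times a fixed polynomial in the input size. The third side $n_2$ is arbitrary, and no genericity or uniqueness is assumed. The result extends to any fixed number of axes, with a larger polynomial in the exponent.

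The algorithm inserts the slices of the tensor one at a time, and reduces each insertion to tensors with $O(k)$ slices. For those, the Frobenius automorphism turns CPD into a single matrix equation, which we solve after guessing a bounded amount of data.

\section{Introduction}
Fix a finite field $\F$ with $q$ elements. A \textit{canonical polyadic decomposition (CPD)} of a tensor $T\in\F^{n_0\times\dots\times n_{D-1}}$ is an expression
\[T=\sum_{0\le r<R}\ \bigotimes_{0\le d<D}(A_d)_{:,r}\]
with factor matrices $A_d\in\F^{n_d\times R}$. We call $R$ its \textit{length}. The least possible length is the \textit{rank} $\rk(T)$. Rank measures the number of multiplications in a bilinear algorithm, and computing it is NP-hard over every finite field \cite{hastad}.

Gaussian elimination lets us assume that $T$ is \textit{concise}, meaning that its slices along each axis are linearly independent. We order the axes so that $n_0\ge n_1\ge\dots\ge n_{D-1}$. Then $\rk(T)\ge n_0$. Yang \cite{yang-thesis,yang25} used this to give an exact algorithm, one that either finds a CPD of length at most $R$ or rules it out, with running time
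\begin{equation}\label{eq:yang}
O^*\left(q^{(R-n_0)\sum_{d\ge1}n_d\ +\ \min(R,\ \sum_{d\ge2}n_d)}\right).
\end{equation}
The first $n_0$ summands come almost for free, but every further summand is enumerated. For an $n\times n\times p$ tensor and $R=n+k$, the cost is $q^{k(n+p)+p}$. In \cite[Section 3.3]{yang-thesis}, the threshold $R=n_0+1$ is singled out as an obstacle: Yang tries to settle it with a higher-order pruning condition, and finds a tensor on which that condition fails.

We show that the extra summands need not be enumerated. Our main result is:

\begin{theorem}\label{thm:main}
Let $T\in\F^{n_0\times n_1\times n_2}$ be concise with $n_0\ge n_1\ge n_2$, let $k\ge1$, and let $R\le n_1+k$. A deterministic algorithm finds a CPD of $T$ of length at most $R$, or determines that none exists, in $O^*\big(q^{O(q^2k^3)}\big)$ time and $O^*(1)$ space.
\end{theorem}

Unlike \eqref{eq:yang}, the exponent contains no side length. Over a fixed field, the running time is polynomial for every constant $k$, with a degree that does not depend on $k$. It remains polynomial up to $k=O((\log n_0)^{1/3})$.

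Theorem \ref{thm:main} can also be read as a worst-case extension of simultaneous diagonalization, which needs two factor matrices with linearly independent columns. Suppose $T$ has \textit{some} CPD in which two factor matrices have total nullity at most $k$. Then our algorithm finds a \textit{shortest} CPD of $T$, whatever the third factor matrix is (see Lemma \ref{lem:basic}(b)). In particular, the third factor matrix may have very few rows and many repeated columns. In that situation Kruskal-type conditions fail, and shortest CPDs can be far from unique.

For more axes we prove the following:

\begin{theorem}\label{thm:higher}
Let $D\ge3$, let $T\in\F^{n_0\times\dots\times n_{D-1}}$ be concise with $n_0\ge\dots\ge n_{D-1}$, let $k\ge1$, and let $R\le n_1+k$. A deterministic algorithm finds a CPD of $T$ of length at most $R$, or determines that none exists, in $O^*\big(q^{O(q^2k^3+k^{11}+Dk^2)}\big)$ time and $O^*(1)$ space.
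\end{theorem}

Both theorems are meant for small fields, since $q$ itself appears in the exponent. Both measure the threshold from $n_1$, whereas \eqref{eq:yang} measures it from $n_0$; the two agree when $n_0=n_1$. We return to these restrictions in Section \ref{sec:barriers}.

\section{Previous work}
Earlier algorithms with guarantees fall into a few groups.

\begin{itemize}
\item Small rank: CPD is solvable in polynomial time for constant $R$ \cite{bsv}, and is fixed-parameter tractable in $R$ \cite{psv,yang24,bhargava-shringi}. Since $R\ge n_0$, these bounds, like \eqref{eq:yang}, are at least exponential in the side lengths of a concise tensor.

\item Two slices: the rank of an $n_0\times n_1\times2$ tensor was studied by Grigoriev \cite{grigoriev} and Ja'Ja' \cite{jaja} through the canonical form of a matrix pencil. No such form is available for three or more slices.

\item Simultaneous diagonalization: Jennrich's method \cite{harshman,lra} handles CPDs in which two factor matrices have independent columns. This corresponds to $k=0$.

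\item Nondegenerate CPDs of larger length: Chen and Rademacher \cite{chen-rademacher} decompose real symmetric tensors of rank $n+k$ in polynomial time for fixed $k$, under a general position assumption. For generic factors, Koiran \cite{koiran} reaches rank $4n/3$, and Kothari, Moitra and Wein \cite{kmw} reach $(2-\varepsilon)n$.

\item Uniqueness conditions: Bhargava, Schulman and Sivan \cite{bss} made Kruskal's uniqueness theorem constructive. Sivan \cite{sivan} then gave a randomized polynomial-time algorithm over $\mathbb{R}$ for CPDs that satisfy Kruskal's condition or its generalization by Lovitz and Petrov \cite{lp}.
\end{itemize}

The last two groups require a promise about the unknown CPD. When such an algorithm fails, it does not follow that the rank exceeds the threshold. We know of no earlier polynomial-time algorithm that decides, for arbitrary $p$, whether a concise $n\times n\times p$ tensor over $\F_2$ has rank at most $n+1$.

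We borrow several ideas. The outer loop is iterative compression, due to Reed, Smith and Vetta \cite{rsv}. Extending the slices to larger, simultaneously diagonalizable matrices goes back to Strassen \cite{strassen}, and was made into an algorithm for generic tensors by Koiran \cite{koiran}. We also use the substitution method (see \cite{aft}), the skeleton formula for low-rank matrices (see \cite{gtz}), and the standard reduction from a system of equations to its linear combinations (see \cite{williams}). The only result beyond elementary algebra that we use without proof is the splitting theorem of Lovitz and Petrov, stated below as Theorem \ref{thm:lp}.

\subsection{Notation}
\begin{itemize}
\item $O^*$ hides a factor that is polynomial, of absolutely bounded degree, in the size of the input, in $q$, and in the integer parameters of the statement.

\item Until Section \ref{sec:higher}, tensors lie in $A\otimes B\otimes C$ for finite-dimensional $\F$-spaces $A,B,C$, which are axes $0,1,2$. They need not be concise. An unqualified ``slice'' is a slice along axis 2.

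\item $A_T\subseteq A$ and $B_T\subseteq B$ are the smallest subspaces with $T\in A_T\otimes B_T\otimes C$. We put $\mu(T):=\min(\dim A_T,\dim B_T)$.

\item A \textit{term} is a nonzero tensor $x=a_x\otimes b_x\otimes c_x$. For a list $\Delta$ of terms, $\ev\Delta$ is their sum, and $A(\Delta),B(\Delta),C(\Delta)$ are the spans of their first, second and third factors. A CPD of $T$ is a list with $\ev\Delta=T$.

\item $M_{S,S'}$ is the submatrix of $M$ with rows $S$ and columns $S'$, and a colon stands for all indices. When a submatrix appears in a sum of larger matrices, it is padded with zeros.
\end{itemize}

\section{Algorithms}
The algorithm keeps a shortest CPD of the first $j$ slices of $T$, for $j=0,1,\dots$ in turn. It has three subroutines:
\begin{itemize}
\item \textsc{few\_slices} solves tensors for which $\dim C$ is small (Section \ref{sec:few});
\item \textsc{shorten} turns a nearly shortest CPD into a shortest one (Section \ref{sec:shorten});
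\item \textsc{extend} absorbs one more slice, wasting $O(k)$ terms (Section \ref{sec:extend}).
\end{itemize}
The last two work by isolating a tensor with $O(k)$ slices and passing it to the first. Every enumeration below is done one candidate at a time, so all subroutines use $O^*(1)$ space.

\subsection{Defect and excess}

\begin{definition}
The \emph{defect} of a list of terms is $\nu(\Delta):=2|\Delta|-\dim A(\Delta)-\dim B(\Delta)$. The \emph{excess} of a tensor is $\ex(T):=\rk(T)-\mu(T)$.
\end{definition}

Thus the defect is the total nullity of the first two factor matrices, and Theorem \ref{thm:main} concerns tensors of excess at most $k$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item $\nu(\Delta)\ge0$, and $\nu(\Delta)+\nu(\Delta')\le\nu(\Delta\sqcup\Delta')$.
\item Every CPD $\Delta$ of $T$ satisfies $\ex(T)\le|\Delta|-\mu(T)\le\nu(\Delta)\le2(|\Delta|-\mu(T))$.
\item $\ex(T+E)\le\ex(T)+2\rk(E)$.
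\item If $\bar T$ is the image of $T$ under a linear map on axis 2, then $\ex(\bar T)\le2\ex(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because dimension is subadditive. In (b), the first inequality is trivial, and the last follows from $A_T\subseteq A(\Delta)$ and $B_T\subseteq B(\Delta)$. For the middle one, take a linear form $w$ on $C$, over an extension field, with $w(c_x)\ne0$ for all $x\in\Delta$. The matrix $\sum_xw(c_x)a_xb_x\tp$ is a combination of slices of $T$, so its rank is at most $\mu(T)$. By Sylvester's inequality, its rank is at least $\dim A(\Delta)+\dim B(\Delta)-|\Delta|=|\Delta|-\nu(\Delta)$.

For (c), adding $E$ changes each of $\rk$ and $\mu$ by at most $\rk(E)$. For (d), a shortest CPD of $T$ has defect at most $2\ex(T)$. Apply the map and discard the terms that become zero. The defect does not increase, so (b) gives the claim.
\end{proof}

The next lemma is a standard case of the substitution method.

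\begin{lemma}\label{lem:sub}
Let $T'\in A'\otimes B'\otimes C$ for subspaces $A'\subseteq A$ and $B'\subseteq B$. Let $\Lambda$ be a list of terms whose first factors are independent modulo $A'$ and whose second factors are independent modulo $B'$. Then $T:=T'+\ev\Lambda$ satisfies
\[\rk(T)=\rk(T')+|\Lambda|\qquad\text{and}\qquad\ex(T')\le\ex(T).\]
The equality also holds if third factors are restricted to a given set that contains those of $\Lambda$.
\end{lemma}
\begin{proof}
By induction, assume $\Lambda$ is one term $a\otimes b\otimes c$. Choose linear forms $\phi,\psi$ that vanish on $A',B'$ respectively, with $\phi(a)=\psi(b)=1$. Contracting $T$ by $\phi$ gives $b\otimes c\ne0$, so any CPD of $T$ has a term $x$ with $\phi(a_x)\ne0$. Apply $v\mapsto v-\frac{\phi(v)}{\phi(a_x)}a_x$ on axis 0 and $v\mapsto v-\psi(v)b$ on axis 1. This sends $T$ to $T'$, kills $x$, and changes no third factor. Hence $\rk(T')\le\rk(T)-1$, and the reverse inequality is trivial. The bound on the excess follows from $\mu(T)\le\mu(T')+|\Lambda|$.
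\end{proof}

To compare two CPDs of one tensor, we use the following result. A list of vectors \textit{splits} if it can be partitioned into two nonempty sublists whose spans intersect only in 0.

\begin{theorem}[Splitting theorem \cite{lp}, for three axes]\label{thm:lp}
Let $E$ be a list of at least two terms over any field. If
\[\dim\spn(E)\le\dim A(E)+\dim B(E)+\dim C(E)-3,\]
then $E$ splits.
\end{theorem}

\begin{lemma}\label{lem:parts}
Let $\Delta,\Delta'$ be CPDs of the same tensor. There are partitions $\Delta=\bigsqcup_s\Delta_s$ and $\Delta'=\bigsqcup_s\Delta'_s$, with empty parts allowed, such that $\ev{\Delta_s}=\ev{\Delta'_s}$ and
\[\dim C(\Delta_s\sqcup\Delta'_s)\le1+\nu(\Lambda_s)\]
for all $s$. Here $\Lambda_s$ is the longer of $\Delta_s$ and $\Delta'_s$, or either one in case of a tie.
\end{lemma}
\begin{proof}
Negate the terms of $\Delta'$, and partition the combined list into minimal nonempty sublists with sum zero. Let $E=\Delta_s\sqcup(-\Delta'_s)$ be one of them. If $E$ split, both sides would sum to zero, against minimality. Since $E$ is linearly dependent, Theorem \ref{thm:lp} gives
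\[|E|-1\ge\dim\spn(E)\ge\dim A(E)+\dim B(E)+\dim C(E)-2.\]
Now use $|E|\le2|\Lambda_s|$ and $\dim A(E)+\dim B(E)\ge2|\Lambda_s|-\nu(\Lambda_s)$.
\end{proof}

For a line (one-dimensional subspace) $\gamma\subseteq C$, let $\Delta[\gamma]$ be the sublist of terms whose third factor lies on $\gamma$.

\begin{corollary}\label{cor:lines}
Let $\Delta,\Delta'$ be CPDs of the same tensor. There is a subspace $C_*\subseteq C$ of dimension at most $2(\nu(\Delta)+\nu(\Delta'))$ such that $\ev{\Delta[\gamma]}=\ev{\Delta'[\gamma]}$ for every line $\gamma\not\subseteq C_*$.
\end{corollary}
\begin{proof}
Let $C_*$ be the sum of those spaces $C(\Delta_s\sqcup\Delta'_s)$ that have dimension at least 2. Each of them has $\nu(\Lambda_s)\ge1$, and hence dimension at most $2\nu(\Lambda_s)$. Lemma \ref{lem:basic}(a) now bounds $\dim C_*$. Every other part has all its third factors on one line, so the terms on a line outside $C_*$ form a union of whole parts.
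\end{proof}

\subsection{Matrix equations with low-rank unknowns}\label{sec:solver}
Let $\K$ be the extension of $\F$ of degree $m$. We will need to solve polynomial equations in large matrices over $\K$ that are known up to an error of small rank. The number of unknown entries is large, but only a bounded amount of data has to be guessed.

Call a function of two vectors \textit{bi-affine} if it is affine in each when the other is fixed.

\begin{lemma}\label{lem:biaffine}
Given $h\ge1$ bi-affine functions $f_i(\xi,\eta)$ with values in $\F$, and affine subspaces in which $\xi$ and $\eta$ must lie, we can find a common zero or determine that none exists in $O^*(q^h)$ time.
\end{lemma}
\begin{proof}
After parametrizing the subspaces, assume $\xi\in\F^N$ and $\eta\in\F^{N'}$ are unconstrained. A single bi-affine function has the form $g(\xi)+v(\xi)\tp\eta$ with $g,v$ affine. Its number of zeros is
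\[q^{N'-1}\cdot\#\{\xi:v(\xi)\ne0\}\ +\ q^{N'}\cdot\#\{\xi:v(\xi)=0,\ g(\xi)=0\},\]
which Gaussian elimination computes. Let $z$ be the number of common zeros of the $f_i$. For $\lambda\in\F^h$, let $z_\lambda$ be the number of zeros of $\sum_i\lambda_if_i$. Double counting gives
\[\sum_\lambda z_\lambda=q^hz+q^{h-1}(q^{N+N'}-z),\]
which determines $z$. If $z>0$, fix the coordinates one at a time while keeping the count positive.
\end{proof}

\begin{lemma}\label{lem:product}
Let $\Gamma\in\K^{R\times R}$ have rank $r$, and fix a factorization $\Gamma=UV$ with $U\in\K^{R\times r}$ and $V\in\K^{r\times R}$. Matrices $X\in\K^{R\times w}$ and $Y\in\K^{w\times R}$ satisfy $XY=\Gamma$ if and only if there are $g\in\GL(w,\K)$ and block sizes $w=r+s+t$ such that
\[Xg=\M{U&0&*}\qquad\text{and}\qquad g^{-1}Y=\M{V\\ *\\0}.\]
\end{lemma}
\begin{proof}
The ``if'' direction is immediate. Conversely, let $W$ be the column space of $Y$ and put $W_1:=W\cap\ker X$. Choose complements with $W=W_0\oplus W_1$ and $\K^w=W\oplus W_2$. The matrix $X$ maps $W_0$ isomorphically onto the column space of $\Gamma$. Let the columns of $g$ be the preimages in $W_0$ of the columns of $U$, followed by bases of $W_1$ and $W_2$. Then $Xg$ has the stated form and the last block of $g^{-1}Y$ vanishes. The first block $V'$ of $g^{-1}Y$ satisfies $UV'=\Gamma$, so $V'=V$.
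\end{proof}

For fixed $g$, the two conditions in Lemma \ref{lem:product} are affine and do not couple $X$ with $Y$.

\begin{definition}
Let $\xi,\eta$ be unknown vectors over $\F$. A \emph{perturbed matrix of width $\ell$} is an expression $M=M^\circ+X(\xi)Y(\eta)$, where $M^\circ\in\K^{R\times R}$ is given, and $X(\xi)\in\K^{R\times\ell}$ and $Y(\eta)\in\K^{\ell\times R}$ are given $\F$-affine functions.
\end{definition}

\begin{lemma}\label{lem:solver}
Consider a system of equations, each of which sets a $\K$-linear combination of products of perturbed matrices of width $\ell$ equal to a given matrix. Let $L$ be the total number of factors in all the products, counted with repetition. We can find a solution $(\xi,\eta)$ or determine that none exists in $O^*\big(q^{O(mL^2\ell^2)}\big)$ time.
\end{lemma}
\begin{proof}
Take one product $M_0\cdots M_{h-1}$, where $M_j=M_j^\circ+X_jY_j$. Put $U_j:=M_0\cdots M_{j-1}X_j$. Telescoping gives
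\begin{equation}\label{eq:telescope}
M_0\cdots M_{h-1}=M_0^\circ\cdots M_{h-1}^\circ+\sum_jU_j\cdot Y_jM_{j+1}^\circ\cdots M_{h-1}^\circ.
\end{equation}
Applying the same identity to $M_0\cdots M_{j-1}$ gives
\begin{equation}\label{eq:rec}
U_j=M_0^\circ\cdots M_{j-1}^\circ X_j+\sum_{i<j}U_iS_{ij},\qquad\text{where } S_{ij}:=Y_iM_{i+1}^\circ\cdots M_{j-1}^\circ X_j\in\K^{\ell\times\ell}.
\end{equation}
Enumerate the values of all $S_{ij}$ in all products. There are at most $q^{mL^2\ell^2}$ choices. The requirement that the $S_{ij}$ take the chosen values consists of at most $mL^2\ell^2$ bi-affine equations over $\F$.

Subject to that requirement, \eqref{eq:rec} expresses each $U_j$ as a known affine function of $\xi$. By \eqref{eq:telescope}, each equation of the system then has the form $X(\xi)Y(\eta)=\Gamma$, with $X,Y$ affine and $\Gamma$ known. The inner dimensions $w$ of these equations add up to $L\ell$. For each equation, enumerate $g$ and the block sizes in Lemma \ref{lem:product}, which gives $q^{O(mL^2\ell^2)}$ choices in total.

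What remains is a set of affine conditions on $\xi$, a set of affine conditions on $\eta$, and the bi-affine equations for the $S_{ij}$. Lemma \ref{lem:biaffine} solves these.
\end{proof}

\subsection{Tensors with few slices}\label{sec:few}
Let $m=\dim C$, and identify $C$ with the field $\K$ as a vector space over $\F$. A tensor is then a single matrix over $\K$. A CPD is a factorization $U\diag(c)V\tp$ of this matrix, where $U,V$ have entries in $\F$ and the $c_r$ are nonzero elements of $\K$.

Let $\sigma$ raise every entry of a matrix or vector to the $q$-th power. It respects matrix sums and products, and $\sigma^m$ is the identity. The key observation is that, for an invertible matrix, one equation detects whether such a factorization exists with square $U$ and $V$.

\begin{lemma}\label{lem:frob}
Let $G\in\GL(R,\K)$ and $P:=G^{-1}\sigma(G)$. Then $G=U\diag(c)V\tp$ for some $U,V\in\GL(R,\F)$ and $c\in(\K^\times)^R$ if and only if
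\[\sigma(P)=P^q.\]
In that case $U,V,c$ can be found in $O^*(q^m)$ time.
\end{lemma}
\begin{proof}
If $G$ has this form, then $P=(V\tp)^{-1}\diag(c_r^{q-1})V\tp$, and the equation holds.

Conversely, the equation gives $\sigma^s(P)=P^{q^s}$ for all $s$ by induction. With $N:=(q^m-1)/(q-1)$, we get
\[I=G^{-1}\sigma^m(G)=P\,\sigma(P)\cdots\sigma^{m-1}(P)=P^N.\]
The polynomial $t^N-1$ has $N$ distinct roots in $\K$, namely the elements $z^{q-1}$ for $z\in\K^\times$. Hence $P$ is diagonalizable over $\K$, with eigenvalues of this form.

If $Pv=\lambda v$, then applying $\sigma$ gives $P^q\sigma(v)=\lambda^q\sigma(v)$. Since $P$ is diagonalizable and $t\mapsto t^q$ is injective, it follows that $P\sigma(v)=\lambda\sigma(v)$. So each eigenspace is stable under $\sigma$. Its reduced echelon basis is unique, so it is fixed by $\sigma$ and lies in $\F^R$.

We therefore have a basis $v_0,\dots,v_{R-1}$ of $\F^R$ with $Pv_r=c_r^{q-1}v_r$ for some $c_r\in\K^\times$. It can be computed by trying every element of $\K^\times$. Put $u_r:=Gv_r/c_r$. Then
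\[\sigma(u_r)=\sigma(G)v_r/c_r^q=GPv_r/c_r^q=u_r,\]
so $u_r\in\F^R$. Let $U$ have columns $u_r$, and let $V\tp$ be the inverse of the matrix with columns $v_r$.
\end{proof}

\begin{example}
Over $\F_2$, the tensor with slices $\M{0&1\\1&0}$ and $\M{1&0\\0&0}$ is the matrix $G=\M{\theta&1\\1&0}$ over $\F_4=\F_2(\theta)$. Here $P=\M{1&0\\1&1}$, so $\sigma(P)=P$ while $P^2=I$. This recovers the fact that its rank exceeds 2.
\end{example}

For later use with more than three axes, we allow the third factors to be restricted. Given $p\ge0$ quadratic forms on $C$, call a CPD \textit{admissible} if each form vanishes on each of its third factors. Until Section \ref{sec:higher} we only need $p=0$.

\begin{lemma}[\textsc{few\_slices}]\label{lem:few}
Given $T$, an integer $\ell\ge1$ and $p$ quadratic forms, we can find a shortest admissible CPD of $T$, or determine that there is none of length at most $\mu(T)+\ell$, in $O^*\big(q^{O(m\ell^2(q+pm^2)^2)}\big)$ time.
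\end{lemma}
\begin{proof}
Assume $T\ne0$. Projecting onto $A_T$ and $B_T$ changes no third factor, so we may assume $A=A_T=\F^s$ and $B=B_T=\F^t$. Construct $\K$ by exhaustive search for an irreducible polynomial, and view $T$ as a matrix in $\K^{s\times t}$. We try each $R$ from $\max(s,t)$ to $\min(s,t)+\ell$ in increasing order.

In a CPD of length $R$, the first two factor matrices have full row rank, so they can be completed to invertible matrices $U,V$ by adding rows. Then $G:=U\diag(c)V\tp$ is invertible and has $T$ as its top left block. Conversely, any such $G$ yields a CPD of length at most $R$ by deleting rows. So it suffices to search for $G$.

Let $G^\circ$ be $T$ padded with zeros to size $R\times R$. The matrices with top left block $T$ are exactly those of the form
\[G=G^\circ+\M{X&E'}\M{E\\Y},\]
where $E$ consists of the last $R-t$ rows of $I_R$, $E'$ consists of its last $R-s$ columns, and $X\in\K^{R\times(R-t)}$ and $Y\in\K^{(R-s)\times R}$ are arbitrary. In particular, $\rk(G-G^\circ)\le2\ell$.

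By Gaussian elimination, find $H^\circ$ with $\rk(I-G^\circ H^\circ)=R-\rk(G^\circ)$. If $G$ is invertible, this rank is at most $2\ell$, so
\[G^{-1}-H^\circ=G^{-1}\big((I-G^\circ H^\circ)-(G-G^\circ)H^\circ\big)\]
has rank at most $4\ell$. We may thus look for the inverse in the form $H=H^\circ+X'Y'$, with inner dimension $4\ell$.

Let $\xi$ list the $\F$-coordinates of $X,X'$, and let $\eta$ list those of $Y,Y'$. Since $\sigma$ is $\F$-linear, $G$, $H$ and their images under powers of $\sigma$ are perturbed matrices of width $4\ell$, after padding with zeros. So are the coordinate matrices $G_0,\dots,G_{m-1}\in\F^{R\times R}$ of $G$ with respect to the basis of $C$, because $E$ and $E'$ have entries in $\F$. Apply Lemma \ref{lem:solver} to the system
\[GH=I,\qquad\sigma(H)\sigma^2(G)-\big(H\sigma(G)\big)^q=0,\qquad\sum_{i,j}Q_{ij}G_iHG_j=0,\]
with one equation of the last kind for each given form $Q(z)=\sum_{i,j}Q_{ij}z_iz_j$. This system has $L=O(q+pm^2)$.

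By Lemma \ref{lem:frob}, the first two equations hold exactly when $H=G^{-1}$ and $G=U\diag(c)V\tp$. The last left-hand side then equals $U\diag\big(Q(c_r)/c_r\big)V\tp$, so the remaining equations express admissibility.
\end{proof}

\subsection{Shortening a CPD}\label{sec:shorten}
We now let $\dim C$ be arbitrary. An \textit{$A$-relation} of a list $\Delta$ is a vector $\alpha\in\F^\Delta$ with $\sum_x\alpha_xa_x=0$, and \textit{$B$-relations} are defined in the same way. The dimensions of the two spaces of relations add up to $\nu(\Delta)$.

Call a sublist $Z\subseteq\Delta$ a \textit{candidate} if it is the union of the supports of some $A$-relations and some $B$-relations. This union depends only on the two subspaces spanned by the chosen relations. Hence there are $q^{O(\nu(\Delta)^2)}$ candidates, and they are easy to list.

\begin{lemma}[\textsc{shorten}]\label{lem:shorten}
Given a CPD $\Delta$ of $T$ with $\nu(\Delta)\le\ell$, where $\ell\ge1$, we can find a shortest CPD of $T$ in $O^*\big(q^{O(q^2\ell^3)}\big)$ time.
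\end{lemma}
\begin{proof}
For each candidate $Z$ with $\dim C(Z)\le2\ell$, replace $Z$ inside $\Delta$ by a shortest CPD of $\ev Z$. Lemma \ref{lem:few} finds one, since $\ev Z\in A\otimes B\otimes C(Z)$ and $\ex(\ev Z)\le\nu(Z)\le\ell$. Return the shortest result.

To see that some candidate gives length $\rk(T)$, let $\Delta'$ be a shortest CPD of $T$ and apply Lemma \ref{lem:parts}. Each $\Delta'_s$ is a shortest CPD of its sum, so $|\Delta'_s|=\rk(\ev{\Delta_s})\le|\Delta_s|$. Therefore $\dim C(\Delta_s)\le1+\nu(\Delta_s)$.

Let $Z_s$ be the union of the supports of all relations of $\Delta_s$. Then $Z:=\bigsqcup_sZ_s$ is a candidate. Since $Z_s$ is empty unless $\nu(\Delta_s)\ge1$, we have $\dim C(Z)\le\sum_s2\nu(\Delta_s)\le2\ell$.

No relation of $\Delta_s$ involves a term outside $Z_s$. So Lemma \ref{lem:sub} applies with $T'=\ev{Z_s}$, $A'=A(Z_s)$, $B'=B(Z_s)$ and $\Lambda=\Delta_s\setminus Z_s$. This gives
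\begin{equation}\label{eq:additive}
\rk(T)=\sum_s\rk(\ev{\Delta_s})=\sum_s\big(\rk(\ev{Z_s})+|\Delta_s\setminus Z_s|\big)\ge\rk(\ev Z)+|\Delta\setminus Z|.
\end{equation}
The right-hand side is the length that the algorithm obtains from $Z$.
\end{proof}

\subsection{Adding a slice}\label{sec:extend}
Write $C=\bar C\oplus\F u$, where $u$ is the direction of the new slice. We first treat the case where the old slices are diagonal:
\begin{equation}\label{eq:normal}
T=\sum_{0\le i<n}e_i\otimes e_i\otimes c_i\ +\ M\otimes u,\qquad M\in\F^{n\times n}.
\end{equation}
Here the $c_i\in\bar C$ are nonzero, and any two that are proportional are equal. A \textit{block} $\beta$ is a maximal set of indices with the same vector $c_i$, which we denote $c_\beta$.

If $T$ has rank close to $n$, then $M$ must be close to block diagonal away from a small subspace of $\bar C$:

\begin{lemma}\label{lem:structure}
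Let $T$ have the form \eqref{eq:normal}, with $\rk(T)\le n+h$. There are a subspace $C_*\subseteq\bar C$ of dimension at most $5h$ and a splitting $M=N+L$ with $\rk(L)\le2h$, such that for every block $\beta$ with $c_\beta\notin C_*$:
\begin{itemize}
\item $N_{\beta,\beta}$ is diagonalizable over $\F$;
\item all other entries of $N$ in the rows and columns of $\beta$ are zero.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta$ be a shortest CPD of $T$. Since $\mu(T)=n$, we have $\nu(\Delta)\le2h$. Projecting along $u$ and discarding zeros gives a CPD of $\sum_ie_i\otimes e_i\otimes c_i$. Compare it with the diagonal CPD, whose defect is 0. Corollary \ref{cor:lines} gives a subspace $C_1\subseteq\bar C$ of dimension at most $4h$.

For a block with $c_\beta\notin C_1$, let $\Delta_\beta$ consist of the terms of $\Delta$ whose third factor projects to a nonzero multiple of $c_\beta$. Rescale their factors so that $c_x=c_\beta+\lambda_xu$. By Corollary \ref{cor:lines},
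\[\sum_{x\in\Delta_\beta}a_xb_x\tp=\sum_{i\in\beta}e_ie_i\tp,\]
so $|\Delta_\beta|\ge|\beta|$. The terms outside all the $\Delta_\beta$ project to a decomposition of the rest of the diagonal tensor, so there are at least $n-\sum_\beta|\beta|$ of them. It follows that $\sum_\beta(|\Delta_\beta|-|\beta|)\le h$. Form $C_*$ by adding to $C_1$ the at most $h$ vectors $c_\beta$ with $|\Delta_\beta|>|\beta|$.

If $c_\beta\notin C_*$, then $|\Delta_\beta|=|\beta|$, so the $a_x$ and the $b_x$ for $x\in\Delta_\beta$ are dual bases of $\F^\beta$. Hence $N_\beta:=\sum_{x\in\Delta_\beta}\lambda_xa_xb_x\tp$ is supported on $\beta\times\beta$ and is diagonalizable.

Remove these lists $\Delta_\beta$ from $\Delta$, and let $S:=\{i:c_i\in C_*\}$. At most $|S|+h$ terms remain, and their sum is
\[\sum_{i\in S}e_i\otimes e_i\otimes c_i+M'\otimes u,\qquad\text{where }M':=M-\sum_{c_\beta\notin C_*}N_\beta.\]
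The span of their first factors contains $\F^S$ and all columns of $M'$. So the rows of $M'$ outside $S$ form a matrix of rank at most $h$. By symmetry, so do the columns outside $S$. Take $L:=M'-M'_{S,S}$ and $N:=M-L$.
\end{proof}

The algorithm does not know $C_*$ or $L$. However, every large enough nonsingular submatrix off the diagonal blocks points to a vector of $C_*$.

\begin{lemma}\label{lem:diag}
Let $T$ have the form \eqref{eq:normal}, with $\rk(T)\le n+h$ and $h\ge1$. We can find a CPD of $T$ of length at most $n+13h$ in $O^*\big(q^{O(q^2h^3)}\big)$ time.
\end{lemma}
\begin{proof}
Fix $C_*,N,L$ from Lemma \ref{lem:structure} for the analysis. The algorithm grows a subspace $C_0\subseteq\bar C$, starting from 0. Call an index $i$, and its block, \textit{free} if $c_i\notin C_0$.

An \textit{obstruction} is a nonsingular submatrix $M_{S,S'}$ of size $2h+1$, such that no block meets both $S$ and $S'$, and one of these two sets consists of free indices. That set must contain an index with $c_i\in C_*$. Otherwise $N_{S,S'}=0$, and $M_{S,S'}=L_{S,S'}$ would be singular.

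Whenever we meet an obstruction, we branch over the $2h+1$ indices $i$ of the free set and add $c_i$ to $C_0$. We abandon a branch if it meets more than $5h$ obstructions. A branch that always picks $c_i\in C_*$ is never abandoned, because each of its choices increases $\dim(C_0\cap C_*)$. There are at most $(2h+1)^{5h}$ branches, and each runs the following steps.

\begin{enumerate}
\item Start with $S=S'=\emptyset$. Look for free indices $i,j$, in two different blocks that are both disjoint from $S\cup S'$, such that $M_{S\cup\{i\},S'\cup\{j\}}$ is nonsingular. As long as they exist, add $i$ to $S$ and $j$ to $S'$. If the size reaches $2h+1$, we have an obstruction, so we branch and restart this step.

Otherwise, the process stops at size at most $2h$. Put
\[L':=M_{:,S'}(M_{S,S'})^{-1}M_{S,:}\qquad\text{and}\qquad N':=M-L',\]
with $L'=0$ if $S$ is empty. Add the at most $4h$ vectors $c_i$, $i\in S\cup S'$, to $C_0$. By the Schur complement formula for determinants, $N'_{i,j}=0$ whenever $i$ and $j$ are free and lie in different blocks.

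\item Add $c_\beta$ to $C_0$ for every free block such that $N'_{\beta,\beta}$ is not diagonalizable over $\F$. This can be tested by checking whether $(N'_{\beta,\beta})^q=N'_{\beta,\beta}$.

To bound the growth of $C_0$, restrict $N'-N=L-L'$ to the blocks that are free at the start of this step and have $c_\beta\notin C_*$. The restriction is block diagonal and has rank at most $4h$. So all but $4h$ of these blocks have $N'_{\beta,\beta}=N_{\beta,\beta}$, which is diagonalizable. Hence $\dim C_0$ grows by at most $4h+\dim C_*\le9h$.

\item Let $F$ be the current set of free indices and $F^c$ its complement. As long as $M_{F,F^c}$ or $M_{F^c,F}$ has rank greater than $2h$, extract an obstruction from it and branch.
\end{enumerate}

Take any branch that is not abandoned. It ends with $\dim C_0\le5h+4h+9h=18h$. The set $F$ only loses whole blocks, so $N'_{F,F}$ is still block diagonal with diagonalizable blocks. Diagonalizing them gives a CPD $\Lambda$ of $\sum_{i\in F}e_i\otimes e_i\otimes c_i+N'_{F,F}\otimes u$ whose first factors, and whose second factors, form a basis of $\F^F$.

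Let $T_0$ be the subtensor of $T$ on rows and columns $F^c$. Then
\[T=T_0+\ev\Lambda+E\otimes u,\qquad\text{where }E:=L'_{F,F}+M_{F,F^c}+M_{F^c,F}\]
has rank at most $6h$. By Lemma \ref{lem:sub},
\[\rk(T_0)+|F|=\rk(T-E\otimes u)\le n+7h.\]
Since $\mu(T_0)=|F^c|$, this says $\ex(T_0)\le7h$. The third axis of $T_0$ lies in $C_0\oplus\F u$, which has dimension at most $18h+1$. So Lemma \ref{lem:few} finds a shortest CPD of $T_0$ in the stated time. Together with $\Lambda$ and a rank factorization of $E$, it gives at most $n+13h$ terms.
\end{proof}

The general case reduces to \eqref{eq:normal} by Gaussian elimination.

\begin{lemma}[\textsc{extend}]\label{lem:extend}
Let $T=\bar T+M\otimes u$ with $\bar T\in A\otimes B\otimes\bar C$, and suppose $\ex(T)\le\ell$, where $\ell\ge1$. Given a CPD of $\bar T$ of defect at most $\ell$, we can find a CPD of $T$ of defect at most $400\ell$ in $O^*\big(q^{O(q^2\ell^3)}\big)$ time.
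\end{lemma}
\begin{proof}
We subtract three groups of terms from $T$.

First, remove at most $\ell$ terms from the given CPD, so that the $n$ remaining terms have independent first factors and independent second factors. Subtract the removed terms from $T$ to get $T_1$. By Lemma \ref{lem:basic}(c), $\ex(T_1)\le3\ell$. After rescaling factors and choosing bases of $A$ and $B$, the tensor $T_1$ has the form \eqref{eq:normal}, except that $M$ may have more than $n$ rows and columns.

Second, as long as $M_{i,j}\ne0$ for some $i,j\ge n$, subtract the term $M_{i,j}^{-1}M_{:,j}\otimes M_{i,:}\otimes u$. This clears row $i$ and column $j$ of the whole tensor, while the first two factors of the term are nonzero in positions $i$ and $j$. So Lemma \ref{lem:sub} applies at each step. Cleared rows and columns stay zero. After some number $s$ of steps, we reach a tensor $T_2$ whose new slice, still called $M$, vanishes at all positions $i,j\ge n$. We have
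\[\ex(T_2)\le3\ell\qquad\text{and}\qquad n+s\le\rk(T_2)+s=\rk(T_1)\le\rk(T)+\ell.\]

We claim that $\rk(T_2)\le n+12\ell$. Let $\Delta$ be a shortest CPD of $T_2$, so that $\nu(\Delta)\le6\ell$. Split it into $\Delta_u:=\Delta[\F u]$ and the remaining terms $\Delta_1$. The list $\Delta_1$ projects to a CPD of the diagonal tensor. So $|\Delta_1|\le n+6\ell$ by Lemma \ref{lem:basic}(b), and both $A(\Delta_1)$ and $B(\Delta_1)$ contain $e_0,\dots,e_{n-1}$.

Consequently $T_2$, and with it $\ev{\Delta_u}$, maps to zero in $A/A(\Delta_1)\otimes B/B(\Delta_1)\otimes C$. The terms of $\Delta_u$ share a third factor up to scaling, so this is a vanishing matrix product with inner dimension $|\Delta_u|$. Sylvester's inequality gives
\[|\Delta_u|\ \ge\ \dim\frac{A(\Delta)}{A(\Delta_1)}+\dim\frac{B(\Delta)}{B(\Delta_1)}\ \ge\ 2|\Delta|-\nu(\Delta)-2|\Delta_1|\ =\ 2|\Delta_u|-\nu(\Delta).\]
Thus $|\Delta_u|\le6\ell$, which proves the claim.

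The space $A_{T_2}$ is spanned by $e_0,\dots,e_{n-1}$ and the columns of $M$. By the claim, the rows of $M$ with index at least $n$ therefore form a matrix of rank at most $12\ell$. The same holds for the columns. Our third group consists of at most $24\ell$ terms that clear these rows and columns.

What is left is the $n\times n$ corner of $T_2$. It has the form \eqref{eq:normal} and rank at most $n+12\ell$. Apply Lemma \ref{lem:diag} with $h=12\ell$, and add back the three groups. The total length is at most
\[\ell+s+24\ell+(n+156\ell)\le\rk(T)+182\ell\le\mu(T)+183\ell.\]
By Lemma \ref{lem:basic}(b), the defect is at most $366\ell$.
\end{proof}

We may call \textsc{extend} on a tensor whose excess is larger than $\ell$. In that case we let it return null if all branches are abandoned, if $\dim C_0>18h$, if \textsc{few\_slices} finds nothing, or if the final defect exceeds $400\ell$. With these checks it always meets its time bound, and anything it returns is a CPD of $T$ of defect at most $400\ell$.

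\subsection{Main algorithm}
Algorithm \ref{alg:main} combines the subroutines.

\begin{algorithm}
\caption{Search algorithm for Theorem \ref{thm:main}}
\label{alg:main}
\begin{algorithmic}[1]
\Require $T\in\F^{n_0\times n_1\times n_2}$, $k\ge1$
\Ensure returns a shortest CPD of $T$ if $\ex(T)\le k$; otherwise returns null
\Function{search}{$T,k$}
\State $\Delta\gets$ empty list
\For{$j=1,\dots,n_2$}
\State $T^{(j)}\gets$ the first $j$ slices of $T$
\State $\Delta\gets$ \Call{extend}{$T^{(j)},\Delta,4k$} \Comment{Lemma \ref{lem:extend}}
\If{$\Delta$ is null} \Return null \EndIf
\State $\Delta\gets$ \Call{shorten}{$\Delta,1600k$} \Comment{Lemma \ref{lem:shorten}}
\If{$\nu(\Delta)>4k$} \Return null \EndIf
\EndFor
\If{$|\Delta|>\mu(T)+k$} \Return null \EndIf
\State \Return $\Delta$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $\ex(T)\le k$. By Lemma \ref{lem:basic}(d), every $T^{(j)}$ has excess at most $2k$. By Lemma \ref{lem:basic}(b), each shortest CPD of $T^{(j)}$ then has defect at most $4k$. By induction on $j$, the hypotheses of Lemmas \ref{lem:extend} and \ref{lem:shorten} hold in iteration $j$, and that iteration ends with a shortest CPD of $T^{(j)}$. So the algorithm returns a shortest CPD of $T$.

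Conversely, any output other than null is a CPD of $T$ of length at most $\mu(T)+k$. So the algorithm returns null if $\ex(T)>k$.

In both cases it makes at most $2n_2$ subroutine calls, each with parameter $O(k)$, which gives the time and space bounds. Under the hypotheses of the theorem, $\mu(T)=n_1$, so it only remains to compare the length of the output with $R$.
\end{proof}

\subsection{More than three axes}\label{sec:higher}
Algorithm \ref{alg:main} does not need its input to be concise or its axes to be sorted. So we can run it after merging axes $2,\dots,D-1$ into $C:=\bigotimes_{d\ge2}\F^{n_d}$.

Call a term of $A\otimes B\otimes C$ \textit{pure} if its third factor is a rank-1 tensor, and call a CPD pure if all its terms are. Pure CPDs are exactly the CPDs of the original tensor. We write $\rk_D$ for the least length of a pure CPD. A nonzero element of $C$ has rank 1 if and only if the $2\times2$ minors of all its unfoldings vanish. So purity is a condition of the kind that Lemma \ref{lem:few} allows.

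\begin{proof}[Proof of Theorem \ref{thm:higher}]
Run Algorithm \ref{alg:main} on the merged tensor. If it returns null, then $\rk_D(T)>n_1+k$. Otherwise it returns a CPD $\Delta$ with $\nu(\Delta)\le2k$, which need not be pure.

For each candidate sublist of $\Delta$, let $Z$ be its union with all impure terms of $\Delta$, and do the following:
\begin{itemize}
\item Compute the smallest subspaces $V_d\subseteq\F^{n_d}$ with $\ev Z\in A\otimes B\otimes\bigotimes_{d\ge2}V_d$. Skip $Z$ if some $V_d$ has dimension greater than $16k$.
\item Enumerate the subspaces $C'\subseteq\bigotimes_{d\ge2}V_d$ that are spanned by at most $16k$ rank-1 tensors. There are $q^{O(Dk^2)}$ of them.
\item If $\ev Z\in A\otimes B\otimes C'$, use Lemma \ref{lem:few} with $\ell=2k$ to look for a shortest pure CPD of $\ev Z$ with third factors in $C'$. If one is found, append $\Delta\setminus Z$ to get a pure CPD of $T$.
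\end{itemize}
Return the shortest pure CPD found if its length is at most $R$, and null otherwise. The minors restricted to $C'$ span a space of at most $(16k)^2$ quadratic forms, and we pass only a basis of it to Lemma \ref{lem:few}. Each call therefore has exponent $O(k^3(q+k^4)^2)$, which gives the stated running time.

For correctness, let $\Delta'$ be a shortest pure CPD of $T$, and suppose $|\Delta'|\le n_1+k$. Then $\nu(\Delta')\le2k$. Apply Lemma \ref{lem:parts} to $\Delta$ and $\Delta'$. Let $Z_s$ consist of the terms of $\Delta_s$ that are impure or occur in a relation of $\Delta_s$. The algorithm considers $Z:=\bigsqcup_sZ_s$. By the restricted form of Lemma \ref{lem:sub}, the computation \eqref{eq:additive} holds for $\rk_D$. The reverse inequality is trivial, so
\begin{equation}\label{eq:additiveD}
\rk_D(T)=\rk_D(\ev Z)+|\Delta\setminus Z|.
\end{equation}

Suppose $\nu(\Delta_s)=\nu(\Delta'_s)=0$ and $\Delta_s$ is nonempty. Then $\Delta_s$ has no nonzero relations, so its sum is nonzero and $\Delta'_s$ is nonempty too. By Lemma \ref{lem:parts}, all third factors of $\Delta_s$ and $\Delta'_s$ lie on one line. Hence $\Delta_s$ is pure and $Z_s$ is empty. If the two defects are not both zero, then Lemma \ref{lem:parts} gives $\dim C(\Delta_s)\le2(\nu(\Delta_s)+\nu(\Delta'_s))$. Summing over $s$, we get $\dim C(Z)\le8k$.

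Let $\Delta_0$ be a shortest pure CPD of $\ev Z$. By projecting, we may take its factors on each axis $d\ge2$ to lie in $V_d$. By \eqref{eq:additiveD}, $\Delta_0$ is part of a CPD of $T$ of length at most $n_1+k$. So $\nu(\Delta_0)\le2k$, and $|\Delta_0|\le\mu(\ev Z)+2k$ by Lemma \ref{lem:basic}(b).

Apply Corollary \ref{cor:lines} to $\Delta_0$ and $Z$, which gives a subspace $C_*$ of dimension at most $8k$. For a line $\gamma\not\subseteq C_*+C(Z)$, we have $\ev{\Delta_0[\gamma]}=0$, so $\Delta_0[\gamma]$ is empty by minimality. Thus $C':=C(\Delta_0)$ has a basis of at most $16k$ rank-1 tensors. Since $\ev Z\in A\otimes B\otimes C'$, each $V_d$ has dimension at most $16k$.

The algorithm therefore tries this pair $(Z,C')$, and by \eqref{eq:additiveD} it obtains a pure CPD of length $\rk_D(T)$.
\end{proof}

\subsection{Barriers}\label{sec:barriers}
Our results have three limitations.

First, they rely on the field being small. The equation in Lemma \ref{lem:frob} has degree $q$, which is the source of the factor $q^2$ in the exponent. We prove nothing about infinite fields.

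Second, they need two long axes. The defect counts linear dependencies in two factor matrices, and the proof of Lemma \ref{lem:parts} uses both. When $n_0$ is much larger than $n_1$, every nontrivial threshold has $k\ge n_0-n_1$, and \eqref{eq:yang} can be the better bound.

Third, the gain is asymptotic, and we have not optimized constants. For $3\times3$ matrix multiplication with threshold 22, we have $n_1=9$ and $k=13$, so our algorithm is of no help there.

The excess is at most the rank, so the dependence on $k$ cannot be polynomial unless $\mathrm{P}=\mathrm{NP}$ \cite{hastad}. On the other hand, \eqref{eq:yang} is at most $q^{O(R^2)}$ for three axes. This suggests that the cube in Theorem \ref{thm:main} is not optimal.

\begin{problem}
Over a fixed finite field, can one decide whether $\ex(T)\le k$ in $O^*\big(2^{O(k^2)}\big)$ time?
\end{problem}

The side lengths are the weakest of the lower bounds that Yang's search uses. It also prunes with Laskowski's bound \cite[Section 3.1.1]{yang-thesis}, which says that $\rk(T)$ is at least $\frac q{q-1}$ times the average rank of a linear combination of slices. That bound can exceed the side lengths by a constant factor, and so can its version over any fixed extension field.

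\begin{problem}
Over a fixed finite field, is tensor rank fixed-parameter tractable in its excess over Laskowski's bound, taken over $\F$ or over some fixed extension of $\F$?
\end{problem}

\section{Conclusion}
Over a fixed finite field and for a fixed number of axes, the exponential cost of exact CPD search can be confined to the gap between the rank threshold and the second-largest side length of a concise tensor. In particular, for each fixed $k$, it takes polynomial time to decide whether a concise $n\times n\times p$ tensor has rank at most $n+k$, with no assumption on the CPD.

Two facts make this possible. The splitting theorem forces any two short CPDs to agree, line by line, outside a small subspace of the third axis. Inside that subspace, the Frobenius automorphism reduces CPD to one matrix equation with low-rank unknowns. Lemma \ref{lem:solver} solves arbitrary equations of this kind, so it may also apply to other problems that ask for a small extension or correction of given matrices.

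\end{document}
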